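# Spurious Regions under the Thresholded Correlation Gaussian Process: A Selection Threshold and a Phase Transition in Sign

Claude

*Autonomous unpublished manuscript*

*Abstract:* The thresholded correlation Gaussian process (TCGP) is a prior for locating the brain regions in which two imaging modalities are correlated. We ask what its posterior reports when the modalities are independent, but each has spatial structure of its own. Consider $n$ subjects, $m$ voxels in $d$ dimensions, and a Matérn prior of smoothness $\nu$. The posterior selects almost no voxels if the variance of the modality-specific signal is of smaller order than $m^{-2\nu/(2\nu+d)}$, and almost all voxels if it is of larger order. For a fixed variance and a sufficiently smooth prior, the signs undergo a second transition at $n\asymp m^{4/(2\nu+d+1)}$. With fewer subjects, the selected regions converge to the nodal domains of a Gaussian field. With more subjects, up to $n=m$, almost the whole image receives one sign, chosen by a fair coin. In the first phase, the posterior can even become certain that the independent modalities are almost perfectly correlated on a region of nonvanishing volume.

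*Key words and phrases:* Gaussian process; Model misspecification; Multimodal correlation analysis; Phase transition.

## 1. Introduction

Multimodal neuroimaging studies record several kinds of brain images from each participant, and one of their aims is to map where two modalities vary together. Li, Li and Kang (2024) introduced the TCGP for this purpose. It thresholds a single latent field to mark each voxel as positively correlated, negatively correlated, or null. They study its consistency when the data follow their model, and report much higher power than voxel-wise analysis.

In that model, all spatial smoothness is shared between the modalities. On a null region, both images are white noise. Real images, however, are smooth whether or not they are related to each other. What does the posterior report when the two modalities are independent, and each is smooth on its own?

In this article, we determine how many voxels are then selected and which signs they receive, and we show how large the reported correlation can be. A vanishing amount of modality-specific signal makes the posterior select almost everything, and the critical amount does not depend on the number of subjects. Since the true correlation is zero, positive and negative signs are equally wrong. The posterior nevertheless becomes certain of one sign map, whose form changes at a critical number of subjects.

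Three lines of earlier work are relevant.

The first concerns spurious association. Autocorrelation invalidates correlation tests that treat time points or locations as replicates (Yule, 1926; Clifford, Richardson and Hémon, 1989). Neuroimaging corrections include the spatial permutation test of Alexander-Bloch et al. (2018) and the subject-level test of Weinstein et al. (2021). In our setting the replicates are independent subjects, so a voxel-wise Pearson test has its exact level. The false discoveries come from the way the prior borrows strength across voxels.

The second concerns thresholded Gaussian process priors (Shi and Kang, 2015; Kang, Reich and Staicu, 2018; Li, Li and Kang, 2024). The consistency results in these papers assume a correctly specified likelihood. We identify the order of the perturbation at which TCGP selection breaks down, with matching bounds on both sides.

The third concerns Bayesian inference under misspecification. Berk (1966) and Kleijn and van der Vaart (2006) show concentration near the Kullback–Leibler minimizers. Closest to our work, Yang and Zhu (2018) and Huggins and Miller (2023) show that, among finitely many equally wrong models, the posterior becomes certain of a random one. Here the number of competing sign maps and the dimension of each model both diverge, and the complexity penalty can be as large as the random likelihood differences. The resulting competition between a random field and a boundary cost is in the spirit of Imry and Ma (1975). Our main technical step is to find the exact order of that boundary cost, which comes from the product form of the TCGP.

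Section 2 sets up the working and true models, and Section 3 states the results. Appendix A contains their proofs, and Appendix B the supporting lemmas.

## 2. Spatially Varying Correlation Model under Independence

### 2.1 Working model and prior

Let $\mathcal B=[0,1]^d$, and let $\mathcal B_m$ consist of the centers of a partition of $\mathcal B$ into $m$ congruent cubes. For modality $k=1,2$ and subject $i=1,\dots,n$, the working model is

$$
\begin{gathered}
Y_{k,i}(v)=\mu_{k,i}(v)+\varepsilon_{k,i}(v),\qquad \varepsilon_{k,i}(v)\sim \mathrm N\{0,\tau_k^2(v)\},\\
\mu_{1,i}=\mu_{+,i}+\mu_{-,i},\qquad \mu_{2,i}=\mu_{+,i}-\mu_{-,i},\qquad \mu_{\pm,i}=G_\omega(\pm\xi)E_{\pm,i}.
\end{gathered}\tag{2.1}
$$

The errors are independent, $G_\omega(t)=tI(t>\omega)$, and $\omega>0$ is fixed. Under the prior $\Pi$, the fields $\xi$ and $E_{\pm,i}$ are independent $\mathrm{GP}(0,\kappa)$, where $\kappa$ is a Matérn correlation kernel of smoothness $\nu>0$. The implied correlation between the modalities is

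$$
\rho(v)=\frac{\operatorname{sgn}\{\xi(v)\}\,\xi^2(v)\,I\{|\xi(v)|>\omega\}}{\{\xi^2(v)+\tau_1^2(v)\}^{1/2}\{\xi^2(v)+\tau_2^2(v)\}^{1/2}}.
$$

We treat the noise in two ways. With *known variances*, $\tau_k^2(v)$ is fixed at the true noise variance, as in the theory of Li, Li and Kang (2024). With *estimated variances*, the $\tau_k^2(v)$ have independent inverse gamma priors with fixed parameters $a_\tau,b_\tau>0$, as in their algorithm.

### 2.2 True model and equivalent representation

The data are generated by

$$
Y_{k,i}(v)=\sqrt{2a}\,U_{k,i}(v)+\varepsilon_{k,i}(v),\qquad U_{k,i}\sim\mathrm{GP}(0,\kappa_0),\quad \varepsilon_{k,i}(v)\sim\mathrm N(0,2),\tag{2.2}
$$

with all fields and errors independent. Thus the modalities are independent, and $a$ is the ratio of smooth variance to noise variance. The value 2 is a convenient normalization. If $\kappa_0=\kappa$ and $2a>\omega^2$, each modality taken alone has exactly its law under (2.1) with $\xi\equiv\sqrt{2a}$.

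As in Li, Li and Kang (2024), we pass to $Y_{\pm,i}=(Y_{1,i}\pm Y_{2,i})/2$. Then

$$
Y_{\pm,i}=u_{\pm,i}+\varepsilon_{\pm,i},\qquad u_{\pm,i}=\sqrt{a/2}\,(U_{1,i}\pm U_{2,i}).\tag{2.3}
$$

The $u_{\pm,i}$ are independent $\mathrm{GP}(0,a\kappa_0)$, and the errors are independent standard normal. Both transformed images carry a smooth signal, but the working model can explain only one of them at each voxel.

## 3. Theory

### 3.1 Notations and definitions

Put $s=\nu+d/2$. A voxel is *positive*, *negative* or *null* according to the sign of $\rho(v)$. Let $\mathcal V(\rho)=\{v\in\mathcal B_m:\rho(v)\ne0\}$ be the selected set. Define

$$
W_n(v)=n^{-1/2}\sum_{i=1}^nU_{1,i}(v)U_{2,i}(v),
$$

the normalized chance covariance of the two smooth components. It has mean zero and covariance kernel $\kappa_0^2$.

**Definition 1.** The posterior *settles on* a random map $\hat\gamma:\mathcal B_m\to\{-1,0,1\}$ if, for every $\delta>0$,
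$$
\Pi\big(\operatorname{sgn}\rho\ne\hat\gamma\text{ on more than }\delta m\text{ voxels}\mid Y\big)\to0\quad\text{in probability}.
$$

In that case, thresholding the voxel-wise posterior probabilities at any fixed level in $(0,1)$ reproduces $\hat\gamma$ on all but $o_P(m)$ voxels.

### 3.2 Selection threshold

**Assumption 1.** The kernel $\kappa_0$ is a stationary correlation kernel with spectral density at most $C(1+|t|^2)^{-s}$. The ratio $a=a_m$ is bounded, and $n,m\to\infty$.

This allows the squared exponential kernel and every Matérn kernel of smoothness at least $\nu$.

**Theorem 1 (Selection Threshold).** *Suppose Assumption 1 holds and the variances are known. For every $\delta>0$, the following limits hold in probability.*

*(i) If $a\,m^{2\nu/(2\nu+d)}\to0$, then $\Pi\{|\mathcal V(\rho)|\le\delta m\mid Y\}\to1$.*

*(ii) If $a\,m^{2\nu/(2\nu+d)}\to\infty$, then $\Pi\{|\mathcal V(\rho)|\ge(1-\delta)m\mid Y\}\to1$.*

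No relation between $n$ and $m$ is required. Adding subjects does not raise the threshold, and refining the grid lowers it. For $d=3$, $\nu=5/2$ and the 117,293 voxels of the original application, $m^{-2\nu/(2\nu+d)}\approx7\times10^{-4}$. Even when $a\to0$, each selected voxel is assigned $|\rho(v)|\ge\omega^2/(\omega^2+2)$.

The effect persists when some regions are truly correlated.

**Proposition 1.** *Suppose Assumption 1 holds, $a>0$ is fixed, and the variances are known. In (2.3), add $\sigma_\pm E^0_{\pm,i}$ to $u_{\pm,i}$, where the $E^0_{\pm,i}$ are further independent $\mathrm{GP}(0,\kappa)$ fields, and the fixed functions $\sigma_\pm$ are bounded and continuous almost everywhere. Then the conclusion of Theorem 1(ii) holds.*

The false discovery proportion therefore approaches the proportion of truly null voxels.

### 3.3 Sign and size of the spurious correlations

**Assumption 2.** We have $d\ge2$, $\nu\ge d+1$ and $n\le m$, and $a>0$ is fixed. If the variances are estimated, then $a<2$.

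For $d=2,3$, the conditions on $\nu$ and $n$ follow from the differentiability and growth conditions of Li, Li and Kang (2024). The bound $a<2$ says that the smooth component carries less than two thirds of the variance. Define

$$
n_c=m^{4/(2\nu+d+1)},\qquad x=(nm^2)^{-1/(2s+3)},\qquad T=nmx.
$$

**Theorem 2 (Phase Transition in Sign).** *Suppose Assumptions 1 and 2 hold, with either known or estimated variances. Then the conclusion of Theorem 1(ii) holds. Moreover:*

*(i) If $n/n_c\to0$, the posterior settles on $\operatorname{sgn}W_n$. This map converges in distribution in $L^1(\mathcal B)$ to $\operatorname{sgn}W$, where $W\sim\mathrm{GP}(0,\kappa_0^2)$.*

*(ii) If $n/n_c\to\infty$, the posterior settles on the constant map $\operatorname{sgn}\sum_{v\in\mathcal B_m}W_n(v)$, which takes each sign with probability $1/2$.*

In phase (i), the output consists of spatially coherent positive and negative regions, with inclusion probabilities near one. In either phase, two independent studies agree on only half of the voxels on average. Both phases occur within the growth condition of Li, Li and Kang (2024). For instance, $d=3$ and $\nu=5$ give $n_c=m^{2/7}$, whereas that condition permits $n=m^b$ for $1/6<b\le1/3$.

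The exponent has a simple heuristic explanation. Following the sign of $W_n$ gains a log-likelihood of order $m\sqrt n$, but it requires $\xi$ to cross zero. Suppose it crosses with slope $L$. For $\xi E_{+,i}$ to match the data, $E_{+,i}$ must then grow like the reciprocal of $L$ times the distance to the crossing. Giving up the fit within distance $h$ of the crossing leads to a total cost of order

$$
nmh+L^2+nL^{-2}h^{-2s-1}.
$$

The minimum is of order $T$, attained at $h\asymp x$ and $L\asymp\sqrt T$. It equals $m\sqrt n$ in order when $n\asymp n_c$. Lemmas 3 and 5 turn this calculation into matching upper and lower bounds.

Since the optimal slope diverges, creating a boundary also inflates the reported correlation.

**Theorem 3 (Near-Perfect Correlation).** *Suppose Assumptions 1 and 2 hold, the variances are known, $\kappa_0$ is infinitely differentiable, and $m^{1/s}\le n=o(n_c)$. For all $\delta,\epsilon>0$ there is $c>0$ such that, for large $m$, the following holds with probability at least $1-\epsilon$. If $W_n$ takes each sign on at least $\delta m$ voxels, then*
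$$
\Pi\big\{|\rho(v)|\ge1-(cT)^{-1}\text{ on at least }cm\text{ voxels}\mid Y\big\}\ge1-\epsilon.
$$

For small $\delta$, the sign condition has probability bounded away from zero, because $W$ changes sign with positive probability.

These results concern the exact posterior with an untruncated prior and a fixed threshold. The algorithm of Li, Li and Kang (2024) truncates the Karhunen–Loève expansion, and their application caps the selected fraction through a quantile rule for $\omega$. We do not cover these modifications, and we draw no conclusion about their empirical findings. We also leave open the behavior at the two critical orders and, for estimated variances, the cases $a\to0$ and $a\ge2$.

## A. Proofs

Constants $c,C>0$ do not depend on $n$ or $m$. At a voxel, $u_\pm(v)$, $\mu_\pm(v)$ and similar quantities are vectors in $\mathbb R^n$, with Euclidean norm $|\cdot|$. For arrays such as $\mu=(\mu_+,\mu_-)$, the inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ sum over signs, subjects and voxels. With known variances, the log-likelihood ratio against pure noise is $\ell(\mu)=\langle Y,\mu\rangle-\|\mu\|^2/2$. Write $Z_\beta=\int e^{\beta\ell(\mu)}d\Pi$.

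A *labeling* is a map $\gamma:\mathcal B_m\to\{+1,-1\}$. It is *compatible* with $\xi$ if it equals $\operatorname{sgn}\rho$ on $\mathcal V(\rho)$. When a labeling is defined as the sign of a function, zeros are labeled $+1$. The array $u^\gamma$ keeps the component $u_{\gamma(v)}(v)$ at each voxel and sets the other to zero. For compatible $\gamma$, we have $\langle u,\mu\rangle=\langle u^\gamma,\mu\rangle$, so

$$
\ell(\mu)=\ell(u^\gamma)+\langle\varepsilon,\mu-u^\gamma\rangle-\tfrac12\|\mu-u^\gamma\|^2.\tag{A.1}
$$

Since $|u_+(v)|^2-|u_-(v)|^2=2a\sqrt n\,W_n(v)$,

$$
\ell(u^\gamma)=\tfrac14\|u\|^2+\tfrac a2\sqrt n\sum_v\gamma(v)W_n(v)+\langle\varepsilon,u^\gamma\rangle.\tag{A.2}
$$

Put $N=nam$. When $N\to\infty$, we use the set $\mathcal F$, the labelings $\gamma_\xi$ and the class $\Gamma$ of Lemma 2(a). The Gaussian maximal inequality, conditionally on $u$, gives

$$
\max_{\gamma\in\Gamma}|\langle\varepsilon,u^\gamma\rangle|=O_P\{N^{1/2+d/(4s)}\}.\tag{A.3}
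$$

Under Assumption 2, we have $2s+3\ge3d+5\ge11$ and $d/s\le2/3$. Also $x\ge m^{-3/(2s+3)}$ and $x\ge(nm)^{-2/11}$. These bounds give

$$
\begin{gathered}
mx^{d+1}\to\infty,\qquad Tx^3\ge1,\qquad T^2x^{2s+1}=n,\qquad n(mT)^{d/(2s)}\le T,\\
(nm)^{1/2+d/(4s)}\le T,\qquad nm^{d/(2s)}=o(m\sqrt n),\qquad \frac{T}{m\sqrt n}=\Big(\frac n{n_c}\Big)^{\frac{2s+1}{4s+6}}.
\end{gathered}\tag{A.4}
$$

For the fourth relation, note that $mT=x^{-2s-2}$ and $3(1+d+d/s)\le2s+3$.

### A.1 Proof of Theorem 1

*Part (i).* We use the testing argument of Schwartz (1965) under the pure noise law $P_0$, and then change measure. Let $A=\{|\mathcal V(\rho)|\ge2\delta m\}$. Partition $\mathcal B$ into $J=h^{-d}$ cubes $Q$ of side $h$, where $mh^{2s}\to B$ for a large constant $B$. Each cube contains $m_Q\sim mh^d$ voxels. Define

$$
\Psi=\sum_{\pm,i,Q}m_Q^{-1}\Big\{\sum_{v\in Q}Y_{\pm,i}(v)\Big\}^2.
$$

Under $P_0$, $\Psi\sim\chi^2_{2nJ}$, so $P_0(\Psi>4nJ)\le e^{-cnJ}$.

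Fix $\xi\in A$, and let $P_\xi$ be the working law with $E$ integrated out. One sign, say positive, occupies at least $\delta m$ voxels. Hence there are $J'\ge c\delta J$ cubes, at mutual distance at least $h$, each with a fraction at least $\delta/2$ of positive voxels. In each of them, the nonnegative weights $G_\omega\{\xi(v)\}$ sum to at least $\omega\delta m_Q/2$. By Lemma 1(f), the covariance matrix of the corresponding normalized sums of $Y_{+,i}$ is at least $c_\delta mh^{d+2\nu}I\ge c'_\delta BI$. For large $B$, therefore,

$$
P_\xi(\Psi\le4nJ)\le e^{2nJ}\,\mathbb E_\xi e^{-\Psi/2}\le e^{2nJ}(c'_\delta B)^{-nJ'/2}\le e^{-nJ}.
$$

Also $Z_1\ge\Pi(\|\xi\|_\infty\le\omega)>0$. It follows that $\mathbb E_0\Pi(A\mid Y)\le Ce^{-cnJ}$.

The true law $P$ satisfies $\mathrm{KL}(P\|P_0)\le\mathbb E\|u\|^2/2=nam$, by convexity. For $F=\{\Pi(A\mid Y)>\epsilon\}$, the data processing inequality gives

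$$
P(F)\le\frac{nam+\log2}{\log\{1/P_0(F)\}}\le\frac{nam+\log2}{cnJ-\log(C/\epsilon)}.
$$

This tends to zero, because $J\asymp m^{d/(2s)}$ and $am^{1-d/(2s)}\to0$.

*Part (ii).* Now $nm^{d/(2s)}=o(N)$. Since $|u_\pm(v)|^2\sim a\chi_n^2$,

$$
\sum_{\pm,v}\big||u_\pm(v)|^2-na\big|=o_P(N).\tag{A.5}
$$

Lemma 3(b) therefore gives $Z_1\ge e^{N/2-o_P(N)}$. Let $A$ be the event that at least $2\delta m$ voxels are null. It suffices to show that $\int_Ae^\ell d\Pi\le e^{N/2-cN}$ with probability tending to one.

Given $u$, the variable $e^{\ell(\mu)-\ell(u)}$ has mean one, and $\ell(u)=N+o_P(N)$. Since $\Pi(\mathcal F^c)\le e^{-N}$, the set $\mathcal F^c$ contributes at most $e^{o_P(N)}$. On $\mathcal F$, relations (A.1), (A.3) and (A.5) give, uniformly,

$$
e^{\ell(\mu)}\le e^{N/2+o_P(N)}\Lambda,\qquad \Lambda=\exp\big\{\langle\varepsilon,\mu-u^{\gamma_\xi}\rangle-\tfrac12\|\mu-u^{\gamma_\xi}\|^2\big\}.
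$$

Given $u$, $\Lambda$ is a product over voxels of independent factors with mean one.

Take the family $\mathcal S$ of Lemma 2(b), with a small $\theta$ to be chosen. The exceptional event of that lemma contributes $O_P(e^{-cN})$ to $\int\Lambda\,d\Pi$. For every other $\xi\in A\cap\mathcal F$, choose $S_\xi\in\mathcal S$ consisting of null voxels. With $\gamma=\gamma_\xi$ and $S=S_\xi$, the factors of $\Lambda$ on $S$ multiply to

$$
\exp\big\{-\langle\varepsilon,u^\gamma1_S\rangle-\tfrac12\|u^\gamma1_S\|^2\big\}.
$$

By (A.5), $\|u^\gamma1_S\|^2\ge\delta N-o_P(N)$ uniformly. There are at most $e^{C\theta N}$ pairs $(\gamma,S)$. With probability tending to one, all the inner products are thus at most $C\sqrt\theta N$ in absolute value. Choose $\theta$ so that $C\sqrt\theta\le\delta/4$. The displayed product is then at most $e^{-\delta N/4+o_P(N)}$. The prior integral of the remaining factors has conditional mean at most one, and Markov's inequality gives the required bound. ∎

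### A.2 Proof of Proposition 1

Let $u$ now include the added terms, and put $a_\pm=a+\sigma_\pm^2$. As in (A.5), $\sum_{\pm,v}\big||u_\pm(v)|^2-na_\pm(v)\big|=o_P(nm)$. Also $\sum_{\pm,v}|\langle\varepsilon_\pm(v),u_\pm(v)\rangle|=O_P(m\sqrt n)$. Uniformly in $\gamma$, therefore,

$$
\ell(u^\gamma)=\frac n2\sum_va_{\gamma(v)}(v)+o_P(nm).
$$

Fix a small $\epsilon>0$. Choose finitely many disjoint closed cubes, covering all but volume $\epsilon$, on each of which $\sigma_\pm$ oscillate by at most $\epsilon$. Give each cube the sign that maximizes $a_\pm$ at its center. Take smooth $[0,1]$-valued bumps with disjoint supports that equal one on these cubes. Let the labeling $\gamma$ equal the sign of the cube on each support, and let a smooth function $f$ equal $2\omega$ times that sign there.

For each cube of sign $\pm$, freeze $\sigma_\pm$ at its center, mollify the resulting field $u_{\pm,i}$ at a small fixed scale, and multiply by the bump. Define $2\omega e_{\pm,i}$ as the sum of these functions. Apply Lemma 3(a) with $\Xi=\{\|\xi-f\|_\infty\le\epsilon\}$. We can take $\mathbb ED\le C\epsilon nm$, and the other losses are $o_P(nm)$. As $\epsilon$ is arbitrary, $\log Z_1\ge\max_\gamma\ell(u^\gamma)-o_P(nm)$.

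If $\delta m$ voxels are null, the misfit $\mathcal M$ of Lemma 4 is at least $c\delta nm-o_P(nm)$, uniformly. That lemma gives the result. ∎

### A.3 Proof of Theorem 2

Flipping one label changes $\ell(u^\gamma)$ by a variable that does not depend on the other labels and has second moment $O(n)$. By the Cauchy–Schwarz inequality,

$$
|\ell(u^\gamma)-\ell(u^{\gamma'})|\le\sqrt\delta\,O_P(m\sqrt n),\tag{A.6}
$$

uniformly over $\delta\le1$ and labelings that differ on at most $\delta m$ voxels. Lemmas 3(b) and 4 now give

$$
\Pi(A\mid Y)\le e^{O_P(m\sqrt n)}\int_Ae^{-c\mathcal M}d\Pi.\tag{A.7}
$$

By the uniform law of large numbers, $\min_{\pm,v}|u_\pm(v)|^2\ge na/2$ with probability tending to one. Each null voxel then contributes at least $cn$ to $\mathcal M$. So (A.7) shows that the event of $\delta m$ null voxels has vanishing posterior probability, which is the first assertion. It also shows that $\Pi(\mathcal F^c\mid Y)\to0$.

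Since $d<\nu$, we have $\mathbb E\|U_{1,1}U_{2,1}\|^2_{H^d(\mathcal B)}<\infty$. The Hilbert space central limit theorem gives $W_n\Rightarrow W$ in $H^d(\mathcal B)$, and hence in $C(\mathcal B)$. Almost surely, the zero set of $W$ has measure zero. Thus $\operatorname{sgn}W_n\Rightarrow\operatorname{sgn}W$ in $L^1(\mathcal B)$.

*Part (i).* Let $g$ be as in Lemma 3(c). Combining that lemma with Lemma 4 and (A.2)–(A.4),

$$
\Pi(A\mid Y)\le o_P(1)+e^{O_P(T)+O_P(m\log n)}\int_A\exp\Big\{\frac{\beta a\sqrt n}{2}\sum_v(\gamma_\xi-\operatorname{sgn}g)W_n-c\mathcal M\Big\}d\Pi.\tag{A.8}
$$

Fix $\delta,\epsilon>0$. Choose $\eta>0$ so that, for large $m$, at most $\delta m/2$ voxels have $|W_n|\le\eta$, with probability at least $1-\epsilon$. This is possible by Markov's inequality, because the $W_n(v)$ have a common, asymptotically normal law.

By Sard's theorem, polynomials $g$ with $|g|+|\nabla g|>0$ on $\mathcal B$ are dense in $C(\mathcal B)$. By tightness, a fixed finite family of them contains a $g$ with $\|g-W_n\|_\infty\le\delta\eta/4$, with probability at least $1-\epsilon$.

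Let $A$ be the event that $\gamma_\xi\ne\operatorname{sgn}W_n$ on at least $\delta m$ voxels. On the two events above, every $\xi\in A$ satisfies

$$
\sum_v\gamma_\xi W_n\le\sum_v|W_n|-\delta\eta m\le\sum_v(\operatorname{sgn}g)W_n-\delta\eta m/2.
$$

Since $T=o(m\sqrt n)$ and $\epsilon$ is arbitrary, (A.8) gives $\Pi(A\mid Y)\to0$. Finally, $\gamma_\xi$ and $\operatorname{sgn}\rho$ differ only at null voxels.

*Part (ii).* Let $A$ be the event that at least $\delta m$ voxels are positive and at least $\delta m$ are negative. Apply Lemma 5 with $h\in[x,2x]$ and $R^2=\theta T$. By Sobolev embedding and (A.4),

$$
R^2\|\nabla f\|_\infty^2h^{2s+1}\le C\theta^2T^2x^{2s+1}=C\theta^2n.
$$

For small $\theta$, this excludes the second alternative of Lemma 5. With probability tending to one, therefore, $\int_Ae^{-c\mathcal M}d\Pi\le e^{-\theta T/8}+e^{-cT}$. Since $T/(m\sqrt n)\to\infty$, (A.7) gives $\Pi(A\mid Y)\to0$.

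Consequently, for some $\delta_m\to0$, the posterior concentrates on those $\xi$ for which $\gamma_\xi$ is constant outside $\delta_mm$ voxels. Put $\overline W_n=m^{-1}\sum_vW_n(v)$. By (A.2), (A.6), and Lemmas 3(b) and 4, the posterior probability that this constant is $-\operatorname{sgn}\overline W_n$ is at most

$$
\exp\big[-\beta am\sqrt n\,\{|\overline W_n|-o_P(1)\}\big].
$$

This tends to zero, since $\overline W_n$ converges to a nondegenerate normal variable. The law of $\overline W_n$ is symmetric and has no atom at zero, so its sign is a fair coin. ∎

### A.4 Proof of Theorem 3

Now $W_n\Rightarrow W$ in every $C^j(\mathcal B)$. The stationary vector $(W,\nabla W)$ is nondegenerate, because $\kappa_0^2$ has a spectral density. A $C^1$ field from $\mathbb R^d$ to $\mathbb R^{d+1}$ with uniformly bounded marginal densities almost surely has no zero (Bulinskaya's lemma; see Azaïs and Wschebor, 2009, Chapter 6). For large $B$, therefore, $W_n$ belongs to the class $\mathcal G_B$ of Lemma 3 with probability at least $1-\epsilon/4$.

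Take $g=W_n$ in (A.8), so that the sum over voxels is nonpositive. The condition $m\le n^s$ gives $T/m\ge n^{2/(2s+3)}$, and hence $m\log n=o(T)$. So there is a constant $B_1$, not depending on the subspaces in Lemma 4, such that

$$
\Pi(A\mid Y)\le o_P(1)+e^{B_1T}\int_Ae^{-c\mathcal M}d\Pi
$$

with probability at least $1-\epsilon/2$ for large $m$.

Under the sign condition, Theorem 2(i) shows that the posterior concentrates on parameters with at least $\delta m/2$ voxels of each sign. Apply Lemma 5 with $R^2=16B_1T$, and with $h\asymp x$ so large that its first alternative implies $c\mathcal M\ge2B_1T$. By the last display, both that alternative and the failure of (B.3) have vanishing posterior probability.

The second alternative remains. By (A.4) it gives $\|\nabla f\|_\infty\ge c\sqrt T$, while Sobolev embedding gives $\|f\|_{C^2}\le C\sqrt T$. Hence $f$ changes by at least $c\sqrt T$ along a coordinate segment of fixed length, so $\|f\|_\infty\ge c\sqrt T$. The Lipschitz bound extends this, with a smaller $c$, to the intersection of $\mathcal B$ with a ball of fixed radius. Since $\|\xi-f\|_\infty\to0$, we obtain $1-|\rho|=2/(\xi^2+2)\le C/T$ on that set. ∎

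## B. Additional Lemmas

Let $\mathbb H$ be the reproducing kernel Hilbert space of $\kappa$ on $\mathcal B$. It equals the Sobolev space $H^s(\mathcal B)$, with an equivalent norm, and we extend its elements boundedly to $H^s(\mathbb R^d)$. Let $K$ and $K_0$ be the matrices of $\kappa$ and $\kappa_0$ on $\mathcal B_m$. For a cube $Q$, let $3Q$ be the concentric cube with three times the side.

**Lemma 1.** *Let $0<r,h\le1$.*

*(a) For $f\in\mathbb H$, $\log\Pi(\|\xi-f\|_\infty\le r)\ge-\|f\|_{\mathbb H}^2/2-Cr^{-d/\nu}$.*

*(b) Let $\xi_1,\dots,\xi_j$ be independent $\mathrm{GP}(0,\kappa)$, and let $R^2\ge Cjr^{-d/\nu}$. Outside an event of probability $e^{-R^2/8}$, there are $f_i\in\mathbb H$ with $\max_i\|\xi_i-f_i\|_\infty\le r$ and $\sum_i\|f_i\|_{\mathbb H}^2\le R^2$.*

*(c) The ball of radius $R$ in $\mathbb H$ has an $r$-net for $\|\cdot\|_\infty$ with log-cardinality at most $C(R/r)^{d/s}$.*

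*(d) For a partition of $\mathcal B$ into cubes $Q$ of side $h$, there are linear maps $p_Q$ into the polynomials of degree less than $s$ such that $\sum_Q\sup_{3Q}|f-p_Qf|^2\le Ch^{2\nu}\|f\|_{\mathbb H}^2$.*

*(e) For $t>0$, $\log\det(I+tK)\le C(tm)^{d/(2s)}$.*

*(f) Let $\lambda_j$ be probability measures on $\mathcal B$ whose supports have diameter at most $\sqrt d\,h$ and mutual distance at least $h$. The covariance matrix of the variables $\int\xi\,d\lambda_j$ is at least $ch^{2\nu}I$.*

*Proof.* Parts (a)–(d) are standard. Part (a) combines the Matérn small ball bound (van der Vaart and van Zanten, 2011, Lemma 3) with the Cameron–Martin formula. Part (b) is the sieve construction of van der Vaart and van Zanten (2008). Indeed, by Borell's (1975) inequality the event has probability at least $\Phi\{\Phi^{-1}(e^{-C'jr^{-d/\nu}})+R\}\ge\Phi(R/2)$, where $\Phi$ is the normal distribution function. Part (c) is due to Birman and Solomyak (1967). Part (d) is the Bramble–Hilbert lemma, including fractional orders (Dupont and Scott, 1980), combined with Sobolev embedding and the bounded overlap of the cubes $3Q$.

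For (e), let $h\ge m^{-1/d}$. By (d), the evaluation map $\mathbb H\to\mathbb R^m$ is within squared operator norm $Cmh^{2s}$ of a map of rank at most $Ch^{-d}$. The $j$th eigenvalue of $K$ is therefore at most $Cmj^{-2s/d}$. Summing $\log(1+Ctmj^{-2s/d})$ proves the claim.

For (f), take smooth bumps $\phi_j$ at scale $h$, with disjoint supports, such that $\phi_j=1$ on the support of $\lambda_j$. Scaling for integer orders, followed by interpolation, gives $\|\sum_jb_j\phi_j\|_{\mathbb H}\le Ch^{-\nu}|b|$. The functional $\sum_jb_j\lambda_j$ takes the value $|b|^2$ at this function. Its norm on $\mathbb H$, which is the standard deviation of $\sum_jb_j\int\xi\,d\lambda_j$, is thus at least $ch^\nu|b|$. ∎

**Lemma 2.** *Let $N\to\infty$.*

*(a) There are compatible labelings $\gamma_\xi$ and a set $\mathcal F$ with $\Pi(\xi\notin\mathcal F)\le e^{-N}$, such that $\Gamma=\{\gamma_\xi:\xi\in\mathcal F\}$ satisfies $\log|\Gamma|\le CN^{d/(2s)}$.*

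*(b) For $\delta,\theta>0$, there is a family $\mathcal S$ of at most $e^{C\theta N}$ voxel sets, each of size at least $\delta m$, with the following property. Outside an event of prior probability $O(e^{-cN})$, if $2\delta m$ voxels are null, then some member of $\mathcal S$ consists of null voxels. The constant $C$ does not depend on $\theta$.*

*Proof.* For (a), use Lemma 1(b,c) with $R^2=8N$ and $r=\min(1,\omega/2)$. Each $\xi$ in the resulting set $\mathcal F$ is within $\omega$ of an element $f$ of the net, and we take $\gamma_\xi=\operatorname{sgn}f$. Outside $\mathcal F$, take $\gamma_\xi=\operatorname{sgn}\xi$.

For (b), put $J=\theta N$. If $J\ge m$, take all sets of size at least $\delta m$. Otherwise put $r=J^{-\nu/d}$. By Lemma 1(b,c), outside probability $e^{-J}$, the field $\xi$ is within $2r$ of one of $e^{CJ}$ functions $f$. The set $\{v:|f(v)|\le\omega-2r\}$ consists of null voxels, and contains every voxel with $|\xi(v)|\le\omega-4r$. Let $\mathcal S$ collect those of these sets that have size at least $\delta m$.

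It remains to bound the probability that $\delta m$ voxels are borderline, meaning that $\big||\xi(v)|-\omega\big|\le4r$. For a large constant $B$, split the grid into sublattices of spacing $h\in[BJ^{-1/d},2BJ^{-1/d}]$. Each has $J'\asymp J/B^d$ points. By Lemma 1(f), the values of $\xi$ at any $j$ points of one sublattice have joint density at most $(Ch^{-\nu})^j$. These points are thus all borderline with probability at most $(CB^{-\nu})^j$.

For large $B$, a fraction $\delta/2$ of a given sublattice is therefore borderline with probability at most $2^{J'}(CB^{-\nu})^{\delta J'/2}\le e^{-J'}$. If $\delta m$ voxels are borderline, such sublattices contain at least $\delta m/2$ voxels in total. Markov's inequality bounds the probability of this by $(2/\delta)e^{-cN}$. ∎

The next lemma bounds the marginal likelihood from below. Its last part shows that a smooth boundary costs at most a multiple of $T$.

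**Lemma 3.** *Let $\beta\asymp1$.*

*(a) Let the signal $u$ be independent of the noise. Let a labeling $\gamma$, a set $\Xi$, functions $e_{\pm,i}\in\mathbb H$ and a number $D$ be determined by $u$. Put $\mu^*_{\pm,i}=G_\omega(\pm\xi)e_{\pm,i}$. Suppose that, for every $\xi\in\Xi$, we have $\|\xi\|_\infty\le L$, $\|\mu^*-u^\gamma\|^2\le D$, and $\mu^*_{-\gamma(v)}(v)=0$ at all voxels. Then*
$$
\log Z_\beta\ge\beta\ell(u^\gamma)-\beta D-\tfrac12\sum_{\pm,i}\|e_{\pm,i}\|_{\mathbb H}^2-Cn(L^2m)^{d/(2s)}+\log\Pi(\Xi)-O_P(1).
$$

*(b) Under Assumption 1, $\log Z_\beta\ge\beta\ell(u^\gamma)-O_P\{nm^{d/(2s)}\}$ for both constant labelings $\gamma$.*

*(c) Under Assumptions 1 and 2, let $g$ be determined by $u$ and belong to*
$$
\mathcal G_B=\{g:\|g\|_{C^{\lceil s\rceil}}\le B,\ |g|+|\nabla g|\ge1/B\text{ on }\mathcal B\}
$$
*for a fixed $B$. Then $\log Z_\beta\ge\beta\ell(u^{\operatorname{sgn}g})-O_P(T)$.*

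*Proof.* (a) Fix $\xi$ and shift $E$ by $e$. By the Cameron–Martin formula, the integral over $E$ equals

$$
\exp\Big\{\beta\ell(\mu^*)-\tfrac12\sum\|e_{\pm,i}\|_{\mathbb H}^2\Big\}\int e^{\lambda(E)-\beta\|\mu\|^2/2}\,d\Pi(E),
$$

where $\lambda$ is linear. By the symmetry $E\mapsto-E$, dropping $\lambda$ can only decrease the last integral. What remains is at least $\det(I+\beta L^2K)^{-n}$, to which Lemma 1(e) applies. Now use (A.1) for $\mu^*$, and Jensen's inequality over $\Xi$. The average of $\langle\varepsilon,\mu^*-u^\gamma\rangle$ over $\Xi$ is conditionally centered normal with variance at most $D$. It is thus at least $-D/2-O_P(1)$.

(b) By symmetry, take $\gamma\equiv+1$. Let $f_i$ minimize $\sum_v\{u_{+,i}(v)-f(v)\}^2+\|f\|_{\mathbb H}^2$. The minimum is $u_{+,i}^{\mathrm T}(I+K)^{-1}u_{+,i}$. Assumption 1 gives $K_0\le CK$, so its mean is at most

$$
C\operatorname{tr}\{K(I+K)^{-1}\}\le C\log\det(I+K)\le Cm^{d/(2s)}.
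$$

Apply (a) with $e_{+,i}=f_i/(2\omega)$, $e_{-,i}=0$ and $\Xi=\{\|\xi-2\omega\|_\infty\le m^{-\nu/(2s)}\}$. We may take $D=C\sum_{i,v}\{f_i(v)-u_{+,i}(v)\}^2+Cm^{-\nu/s}\|u\|^2$. With Lemma 1(a), every loss is $O_P\{nm^{d/(2s)}\}$.

(c) Let $\bar u_{\pm,i}$ be the mollification of $u_{\pm,i}$ at scale $x$. Put $\Sigma=\sum_{\pm,i}\|u_{\pm,i}\|^2_{C^1([-1,2]^d)}$, which is $O_P(n)$. Let $\psi(t)=\chi(t)/t$, where $\chi$ is smooth, vanishes for $t\le1$, and equals one for $t\ge2$. Take $\gamma=\operatorname{sgn}g$ and

$$
\Xi=\{\|\xi-\sqrt Tg\|_\infty\le1\},\qquad e_{\pm,i}=\frac{\psi(\pm g/x)}{x\sqrt T}\,\bar u_{\pm,i}.
$$

Then $\log\Pi(\Xi)\ge-CT$ and $L^2\le CT$, so the determinant loss is $O(T)$ by (A.4).

Since $x\sqrt T\to\infty$, we have $\pm\xi>\omega$ wherever $e_{\pm,i}\ne0$. There $\mu^*_{\pm,i}=\chi(\pm g/x)\,\bar u_{\pm,i}\,\xi/(\sqrt Tg)$. At a voxel with $|g|\ge2x$, the squared error is at most $C\{x^2+(Tx^2)^{-1}\}\Sigma\le Cx\Sigma$. At any other voxel it is at most $C\Sigma$.

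Near its zero set, $g$ is locally monotone in some coordinate, with slope bounded below. Hence $\operatorname{vol}\{|g|\le t\}\le Ct$, uniformly over $\mathcal G_B$. As $m^{-1/d}=o(x)$, at most $Cmx$ voxels have $|g|<2x$. We can therefore take $D=Cmx\Sigma=O_P(T)$.

Finally, $\psi$ and each of its derivatives are bounded by $C/(1+|t|)$, and the volume bound gives $\int_{\mathcal B}(1+|g|/x)^{-2}\le Cx$. Each derivative of $\bar u_{\pm,i}$ or $\psi(\pm g/x)$ costs at most a factor $C/x$. Thus

$$
\sum_{\pm,i}\|e_{\pm,i}\|^2_{H^j(\mathcal B)}\le C\Sigma\,T^{-1}x^{-2j-1}
$$

for $j=0$ and $j=\lceil s\rceil$, and by interpolation for $j=s$. By (A.4), this is $O_P(T)$ at $j=s$. ∎

We next bound the posterior from above, for both treatments of the variances.

**Lemma 4.** *Let $V_v\subset\mathbb R^n$ be three-dimensional subspaces that are determined by $u$ and contain $u_\pm(v)$, with orthogonal projections $P_v$. With $\gamma=\gamma_\xi$, define*
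$$
\mathcal M=\sum_v\min\big\{n,\ |P_v\mu_{\gamma(v)}(v)-u_{\gamma(v)}(v)|^2\big\}.
$$
*Suppose either that the variances are known and $u$ is any signal independent of the noise, or that they are estimated and Assumptions 1 and 2 hold. Then there are $\beta\asymp1$ and $c>0$, not depending on the subspaces, such that for sets $A$ of $(\xi,E)$ determined by $u$,*
$$
\Pi(A\mid Y)\le e^{O_P(m\log n)}Z_\beta^{-1}\int_A\exp\{\beta\ell(u^{\gamma_\xi})-c\mathcal M\}\,d\Pi.
$$

*Proof.* Write $P\mu$ for the voxel-wise projection of $\mu$.

*Known variances.* Take $\beta=1$. Given $u$ and $P\varepsilon$, the mean of $e^{\ell(\mu)}$ is $e^{\ell(P\mu)}$. By (A.1),

$$
\ell(P\mu)\le\ell(u^\gamma)+\|P\varepsilon\|^2-\|P\mu-u^\gamma\|^2/4.
$$

Since $\|P\varepsilon\|^2\sim\chi^2_{6m}$, the conditional Markov inequality proves the claim.

*Estimated variances.* Integrating out the variances gives the likelihood $\prod_{k,v}X_{k,v}(\mu)^{-q}$, where

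$$
X_{k,v}(\mu)=2b_\tau+|Y_k(v)-\mu_k(v)|^2,\qquad q=n/2+a_\tau.
$$

Put $X_0=(2+a)n$, $\beta=4q/X_0$ and $\varphi(t)=t-1-\log t\ge0$. The quantity $\sum_{k,v}X_{k,v}(\mu)+4\ell(\mu)$ does not depend on $\mu$. So the log-likelihood may be taken as

$$
\tilde\ell(\mu)=\beta\ell(\mu)+q\sum_{k,v}\varphi\{X_{k,v}(\mu)/X_0\}.
$$

The posterior denominator is then at least $Z_\beta$. For either label at $v$, $X_{k,v}(u^\gamma)$ is distributed as $2b_\tau+(2+a)\chi^2_n$, so the corresponding term $q\varphi$ has bounded mean. Hence $\tilde\ell(u^\gamma)\le\beta\ell(u^\gamma)+O_P(m)$, uniformly in $\gamma$.

Condition on $u$, on $P\varepsilon$, and on the lengths of $\varepsilon_k^\perp(v)=(I-P_v)\varepsilon_k(v)$. The directions of these vectors remain independent and uniform. Put $q'=(n-5)/2$. For every $b>0$, direct differentiation shows that $y\mapsto(b+|y|^2)^{-q'}$ is superharmonic on $\mathbb R^{n-3}$. Its average over a sphere is a radial superharmonic function of the center, and is therefore largest when the center is zero. Since also $X^{-q}\le(2b_\tau)^{q'-q}X^{-q'}$, the conditional mean of $e^{\tilde\ell(\mu)-\tilde\ell(u^\gamma)}$ is at most

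$$
C^m\prod_{k,v}X_{k,v}(u^\gamma)^{q-q'}\ \prod_{k,v}\Big\{\frac{X_{k,v}(u^\gamma)}{X_{k,v}(P\mu)}\Big\}^{q'}.\tag{B.1}
$$

The exponent $q-q'$ is constant, so the first product is at most $e^{O_P(m\log n)}$, uniformly in $\gamma$.

For the second product, fix a voxel and suppress it from the notation. Put $z=(P_v\mu_\gamma-u_\gamma)/\sqrt n$ and $w=u_{-\gamma}/\sqrt n$. Then

$$
\sum_k\log\{X_k(P\mu)/n\}=\log(t_1+|w-z+y_1|^2)+\log(t_2+|w+z+y_2|^2)=:\tilde F(z),
$$

where $t_k=(2b_\tau+|\varepsilon_k^\perp|^2)/n$ and $y_k=\pm P_v\varepsilon_k/\sqrt n$. Let $F$ be the same function with $t_k=2$ and $y_k=0$. We have

$$
e^{F(z)}=(2+|w|^2+|z|^2)^2-4\langle w,z\rangle^2\ge e^{F(0)}+2(2-|w|^2)|z|^2.
$$

Put $\Delta=\sum_k(|t_k-2|+|y_k|)$, so that $\mathbb E\Delta^2\le C/n$. Suppose that $\Delta\le1$ and $|u_\pm|^2/n\le1+a/2$, which is less than 2. Then $F(z)-F(0)\ge c\min(1,|z|^2)$. The function $\log(t+|y|^2)$ has bounded first and second derivatives on $t\ge1$. So $\tilde F-F$ has supremum norm and Lipschitz constant at most $C\Delta$, and

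$$
\tilde F(z)-\tilde F(0)\ge c\min(1,|z|^2)-C\Delta\min(1,|z|)\ge\tfrac c2\min(1,|z|^2)-C\Delta^2.\tag{B.2}
$$

The supposition fails with probability at most $Ce^{-cn}$. On that event, use $X_k(P\mu)\ge2b_\tau$ instead. The resulting loss in the exponent is at most $cn+q'\sum_k\max_\gamma\log\{X_k(u^\gamma)/(2b_\tau)\}$. By the Cauchy–Schwarz inequality, its expectation on that event is $o(1)$.

Multiplying (B.2) by $q'$ and summing over voxels bounds the second product in (B.1) by $e^{-c\mathcal M+O_P(m)}$, uniformly in the parameters. The conditional Markov inequality finishes the proof. ∎

The last lemma gives the matching lower bound on the cost of a boundary. If the prior cost is small, then $\xi$ and $E_+$ are nearly polynomial on most small cubes. A product of two polynomials cannot stay near one on a substantial part of a cube while one factor changes sign nearby.

**Lemma 5.** *Suppose Assumptions 1 and 2 hold. For each $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. Let $R^2\asymp T$ and $r=1/(mx)$. Partition $\mathcal B$ into cubes $Q$ of side $h\asymp x$ with centers $v_Q$, and let $V_v$ contain $u_+(v_Q)$ for $v\in Q$. Outside prior probability $e^{-R^2/8}$, there are $f,e_i\in\mathbb H$ with*
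$$
\|\xi-f\|_\infty\le r,\qquad\max_i\|E_{+,i}-e_i\|_\infty\le r,\qquad\|f\|_{\mathbb H}^2+\sum_i\|e_i\|_{\mathbb H}^2\le R^2.\tag{B.3}
$$
*With probability tending to one, every parameter that satisfies (B.3) and has at least $\delta m$ positive and $\delta m$ negative voxels obeys*
$$
\mathcal M\ge c_\delta nmh\qquad\text{or}\qquad R^2\|\nabla f\|_\infty^2h^{2s+1}\ge c_\delta n.
$$

*Proof.* The first statement is Lemma 1(b), because $nr^{-d/\nu}=o(T)$. Put $L=\|\nabla f\|_\infty\le CR$. Then $(rLh)^2\le Cnx/m\to0$. By (A.4), each cube contains $\{1+o(1)\}mh^d$ voxels.

Let $\hat u_Q=u_+(v_Q)/|u_+(v_Q)|$. By the law of large numbers in $C(\mathcal B^2)$, we may work on an event where $|u_\pm(v)|^2/(na)\to1$ and $\langle u_+(v),\hat u_Q\rangle/\sqrt{na}\to1$, uniformly in $Q$ and $v\in Q$. Define

$$
F_Q(v)=\langle E_+(v),\hat u_Q\rangle/\sqrt{na}.
$$

Fix a small $\eta=\eta(\delta)>0$. Call a voxel $v\in Q$ *fitted* if it is positive and $|\xi(v)F_Q(v)-1|\le\eta$. Because $\hat u_Q\in V_v$, every voxel that is neither fitted nor negative contributes at least $c\eta^2n$ to $\mathcal M$. Call $Q$ *full* if a fraction at least $\delta/4$ of its voxels are fitted. Call it *crossing* if it is full and $3Q$ contains a negative voxel.

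*Step 1: Counting crossing cubes.* Put

$$
\alpha_Q=\sup_{3Q}|f-p_Qf|,\qquad \alpha'_Q=\Big\{(na)^{-1}\sum_i\sup_Q|e_i-p_Qe_i|^2\Big\}^{1/2}.
$$

Let $p=p_Qf$ and $\tilde p=\langle(p_Qe_i)_i,\hat u_Q\rangle/\sqrt{na}$. Then $|F_Q-\tilde p|\le\alpha'_Q+r/\sqrt a$ on $Q$.

Suppose a crossing cube has $\alpha_Q\le\eta$ and $(1+Lh)\alpha'_Q\le\eta$. The function $f$ changes sign in $3Q\cap\mathcal B$, so $|p|\le C(1+Lh)$ on $Q$. At a fitted voxel $|F_Q|\le2/\omega$, and thus, for large $m$,

$$
|p\tilde p-1|\le|p||\tilde p-F_Q|+|p-\xi||F_Q|+\eta\le C\eta.
$$

By the Remez inequality of Brudnyi and Ganzburg (1973), the supremum on a cube of a polynomial of bounded degree is at most $C_\delta$ times its supremum on any subset of relative volume at least $c\delta$. Apply this to $p\tilde p-1$, the cube $3Q$, and the union of the grid cells of the fitted voxels in $Q$. These cells have side $o(h)$, so on each of them the polynomial varies by $o(1)$ times its supremum on $3Q$. We obtain $\sup_{3Q}|p\tilde p-1|\le C_\delta\eta$, which is less than one for small $\eta$.

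Hence $p$ has no zero in $3Q$. But $|p-\xi|\le\eta+r<\omega$ on $3Q\cap\mathcal B$, so $p$ is positive at a fitted voxel and negative at a negative voxel. This is a contradiction.

Every crossing cube therefore has $\alpha_Q^2+(1+Lh)^2(\alpha'_Q)^2\ge\eta^2$. By Lemma 1(d), the number of crossing cubes is at most

$$
C_\delta R^2h^{2\nu}(1+L^2h^2/n)=C_\delta h^{1-d}\{o(1)+R^2L^2h^{2s+1}/n\},\tag{B.4}
$$

where we used $R^2h^{2s-1}\asymp1/(mx^3)\to0$.

*Step 2: Isoperimetry.* Suppose both alternatives fail. Then only $o(m)$ positive voxels are not fitted, so at least a fraction $\delta/2$ of the cubes are full. Let $\mathcal A$ be the set of full cubes that are not crossing. By (B.4), its density is at least $\delta/4$. Its cubes contain no negative voxel, so its complement has density at least $\delta/2$.

By the isoperimetric inequality for the grid (Bollobás and Leader, 1991), a set of cubes with these density bounds has at least $c'_\delta h^{1-d}$ adjacent cubes outside it. Choose $c_\delta$ so small that, by (B.4), at most half of these neighbors are crossing. The other neighbors are not full. They also contain no negative voxel, since each lies in $3Q$ for some $Q\in\mathcal A$. So at least three quarters of their voxels are neither fitted nor negative, and

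$$
\mathcal M\ge c\,c'_\delta h^{1-d}\cdot mh^d\cdot\eta^2n=c\,c'_\delta\eta^2\,nmh.
$$

For small $c_\delta$, this contradicts the failure of the first alternative. ∎
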